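# Beyond the φ Curve: A Square-Root Law for the Shape of Generalization under Norm-based Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Plotting test error against the norm of the weights, instead of their number, has been proposed as a way to restore the U-shaped learning curve. We determine how much this change of axis can guarantee for random features regression with an arbitrary spectrum and target. In the under-parameterized regime, the error can descend any number of times as the norm grows, but it obeys a square-root law. Against the squared norm, the limiting log–log curves are exactly those with slope at most $1/2$, followed by a final ascent of slope $1$. This holds whether one varies the width or the ridge penalty. For least squares we also find the sharp bound on the height of a peak above an earlier valley. In the over-parameterized regime no law remains: the ridge path can approximate every positive continuous function of the norm.

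## 1 Introduction

Double descent is often attributed to a poor choice of horizontal axis. The number of parameters keeps growing past the interpolation threshold, while the norm of the estimator peaks there and then falls [4].

Wang, Chen, Rosasco and Liu [17] made this picture quantitative for random features models (RFMs). They derived deterministic equivalents for the norm and showed that the over-parameterized ridgeless branch of the risk–norm curve is a line. They described the under-parameterized branch for isotropic and power-law features. They observed a U-shape when varying either the width or the penalty, and conjectured that this shape is universal for a suitable capacity [17, Section 4.1]. This leaves a basic question:

> *Over all spectra and targets, which functions of the norm can the test error be?*

### 1.1 Contributions and findings

We work in the Gaussian RFM with $n$ samples and $p$ features, which satisfies the concentration assumption of [17]. Let $\mathsf E$ and $\mathsf N$ be the limiting test error and squared norm. Table 1 summarizes the answer.

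**Table 1.** Possible risk–norm curves. Slopes refer to $\log\mathsf E$ against $\log\mathsf N$ over many orders of magnitude.

| Regime | Vary the width, no ridge | Vary the ridge, fixed width |
|---|---|---|
| Under-parameterized | slope $\le 1/2$, then slope $1$ (Theorems 4.2, 4.3) | slope $\le 1/2$, then slope $1$ (Theorems 4.2, 4.3) |
| Over-parameterized | $\mathsf E$ affine in $\mathsf N$ [17, Proposition 4.1] | every curve (Theorem 4.4) |

- **Peaks persist, and each has a price in norm.** For least squares, the error grows from a valley to a later peak by less than the factor by which $\|\hat a\|_2$ grows. Theorem 4.1 gives the exact optimal bound.
- **The square-root law is the only constraint before the final ascent.** On the logarithmic scale, every curve obeying it occurs, with the norm strictly monotone along the path.
- **There is a phase transition at $p=n$.** For each ratio $p/n>1$, the ridge path can follow any prescribed positive continuous curve, even on the linear scale.

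The U-shape is therefore not universal for the $\ell_2$ norm, even in the model where it was derived.

**Notations:** Calligraphic letters are random, and sans-serif letters are their limits. A prime denotes $d/d\kappa$, where $\kappa$ is the effective regularization of Section 3. We write $A\asymp B$ when $A/B$ is bounded above and below by positive constants.

### 1.2 Related work

**Model capacity:** The closest work is [17]. Curth et al. [6] fold double descent into a U-shape using an effective number of parameters. Allerbo and Schön [1] observe a second descent under a different complexity measure. Norm-based bounds for interpolators [9] are linear in the squared norm, as is our final ascent.

**Multiple descent:** Chen et al. [5] design the pattern of descents as features are added. Other mechanisms appear in [8, 11]. Double descent in the penalty was analyzed by Yilmaz and Heckel [18], and the cross-validation loss need not be quasiconvex [16]. Since the norm is monotone in the penalty, [18] already yields a risk–norm curve for linear regression that is not U-shaped. These works do not quantify the oscillations in terms of the norm. To our knowledge, the square-root law, its sharp form and the classification are new.

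**Deterministic equivalents:** The risk formulas are due to [3, 7, 15], following [10], and the norm formula is due to [17]. Our other tools come from the classical theory of Pick functions [2, 14]: positivity of the $2\times2$ Loewner matrix, and the exponential representation.

## 2 Preliminaries

Let $x\sim N(0,I_m)$ and $y=\langle\theta,x\rangle+\varepsilon$, with independent noise $\varepsilon\sim N(0,\sigma^2)$. The features are $z=Wx/\sqrt p$. The rows $w_1,\dots,w_p$ of $W$ are i.i.d. $N(0,\Lambda)$, where $\Lambda=\mathrm{diag}(t_1,\dots,t_m)$. From $n$ samples we compute
$$\hat a=\arg\min_a\ \frac1n\sum_{i=1}^n(y_i-\langle a,z_i\rangle)^2+\lambda\|a\|_2^2 .$$
The penalty of [17] is $n\lambda$. The test error is $\mathcal E(a)=\mathbb E_{x,\varepsilon}(y-\langle a,z\rangle)^2$.

Let $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$, $m=O(n)$ and $\|\Lambda\|=O(1)$. Assume that, weakly,
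$$\frac1n\sum_k\delta_{t_k}\to\mu,\qquad \sum_k\theta_k^2\delta_{t_k}\to\nu .$$

A **problem** is a triple $(\mu,\nu,\sigma^2)$ with $(\nu,\sigma^2)\ne0$. Here $\mu$ and $\nu$ are finite measures on a bounded subset of $(0,\infty)$, and $\mu$ has mass at least $1$, so that the interpolation threshold can be reached. Every problem arises as such a limit, because the target can be placed on $o(n)$ additional coordinates.

## 3 Deterministic equivalents of the risk and the norm

For $\kappa>0$, define
$$u=\int\frac{t\,\mu(dt)}{t+\kappa},\qquad h=1-u,\qquad H=\gamma-u,\qquad F=\sigma^2+\int\frac{\kappa\,\nu(dt)}{t+\kappa},$$
and
$$q=\kappa h',\qquad w=\frac qh,\qquad s=\frac{\kappa F'}F,\qquad D=(\kappa hH)'=hH+q(h+H).$$
Let $\kappa_*\ge0$ solve $u(\kappa_*)=1$.

**Proposition 3.1 (Limits of the risk and the norm; [3, 7, 17]).** *Suppose that $\lambda>0$, or that $\lambda=0$ and $\gamma<1$. Let $\kappa$ be the unique solution of $\kappa hH=\gamma\lambda$ with $h>0$ and $H\ge0$. Then, in probability,*
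$$\mathcal E(\hat a)\to\mathsf E=\frac{F\,[(1-s)H+q]}{D},\qquad \|\hat a\|_2^2\to\mathsf N=\frac{\gamma F\,[sh+q]}{\kappa D}.\tag{1}$$

**Remark:** This rearranges the risk formula and Theorem 3.1 of [17], with $\kappa$ equal to their $\nu_2$. Appendix A gives a short derivation. The excess risk is $\mathsf R=\mathsf E-\sigma^2$.

We consider two ways of changing the norm.

- **The width path.** Take $\lambda=0$ and let $\gamma=u(\kappa)$ run through $(0,1)$. Then $H=0$, so
$$\mathsf E=\frac Fh,\qquad \mathsf N=\frac{u\,\mathsf E}{\kappa}\Big(1+\frac sw\Big),\qquad \frac{\kappa\mathsf E'}{\mathsf E}=s-w.\tag{2}$$
This agrees with [17, Corollary 3.2] once $n$ is replaced by $p$ in its first denominator, as their Theorem 3.1 requires.
- **The ridge path.** Fix $\gamma$ and let $\lambda=\kappa hH/\gamma$ run through $(0,\infty)$.

**Definition 3.2 (Risk–norm curve).** For $B$ in the range of $\mathsf N$ along a path, let $\kappa(B)$ be the smallest $\kappa$ with $\mathsf N(\kappa)=B$. The risk–norm curve is $\mathsf G(B)=\mathsf E(\kappa(B))$.

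On a ridge path, $\mathsf N$ is analytic, nonconstant and a limit of monotone functions. It is thus strictly monotone, and no choice is involved. On the width path, $\mathsf N$ runs from $0$ to $\infty$ but need not be monotone, and we select the widest model of the given norm. In both cases $\kappa(B)$ decreases in $B$, and $\mathsf N(\kappa)\ge B$ for $\kappa\le\kappa(B)$.

**Other norms:** By rotation invariance, $\hat a/\|\hat a\|_2$ is uniform on the sphere, so $\|\hat a\|_1^2/p\to2\mathsf N/\pi$. Since the $\|w_j\|_2^2$ concentrate uniformly, the path norm satisfies $\sum_j\hat a_j^2\|w_j\|_2^2/\mathrm{Tr}\,\Lambda\to\mathsf N$. Our results therefore cover these capacities too.

## 4 Characterization of the possible learning curves

### 4.1 Valleys and peaks

Four eigenvalues suffice to break the U-shape. Take
$$\mu=\tfrac34\delta_{10}+\tfrac14\delta_{0.001},\qquad \nu=3\delta_{1000}+\delta_{0.1},\qquad\sigma^2=0.1 .$$
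Evaluating (2) gives a W-shape, entirely in the under-parameterized regime.

| $\kappa$ | $10^4$ | $10^2$ | $1$ | $10^{-2}$ | $10^{-4}$ |
|---|---|---|---|---|---|
| $p/n$ | 0.0007 | 0.068 | 0.68 | 0.77 | 0.98 |
| $\mathsf N$ | $2.5\cdot10^{-5}$ | $3.7\cdot10^{-3}$ | 3.1 | 363 | $4.4\cdot10^4$ |
| $\mathsf E$ | 3.83 | 1.47 | 3.18 | 0.84 | 4.44 |

The next theorem says exactly how high such a peak can be; see Appendix B for the proof.

**Theorem 4.1 (Sharp height of a peak).** *For any problem, let $\gamma_1<\gamma_2$ be stationary points of the error on the width path, with values $\mathsf E_i,\mathsf R_i,\mathsf N_i$. Then $\Delta:=\log(\mathsf N_2/\mathsf N_1)>0$, and*
$$\log\frac{\mathsf E_2}{\mathsf E_1}<\Phi(\Delta):=\Delta-2\operatorname{arsinh}\Big(2\sinh\frac\Delta4\Big)<\frac\Delta2,\qquad \frac{\mathsf R_2}{\mathsf R_1}\le\sqrt{\frac{\mathsf N_2}{\mathsf N_1}} .$$
*The function $\Phi$ is optimal. Every point of its graph over $(0,\infty)$ is a limit of pairs $(\Delta,\log(\mathsf E_2/\mathsf E_1))$ in which $\gamma_1$ is a local minimum and $\gamma_2$ a local maximum.*

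**Remark:** Since $\Delta>0$, valleys and peaks appear in the same order on the norm axis as on the width axis. We have $\Phi(\Delta)\sim\Delta^3/32$ as $\Delta\to0$, and $\Phi(\Delta)=\Delta/2-\log4+o(1)$ as $\Delta\to\infty$. For instance, a peak twice as high as an earlier valley has more than $39$ times its squared norm.

### 4.2 All shapes in the under-parameterized regime

Up to a constant, the square-root law extends beyond stationary points and to the ridge path. The proof is in Appendix C.

**Theorem 4.2 (Square-root law).** *For any problem, let $\mathsf G$ be the curve of the width path, or of a ridge path with $\gamma\le1$. There is $B_*\in(0,\infty]$ such that, on the domain of $\mathsf G$,*
$$\frac{\mathsf G(B_2)}{\mathsf G(B_1)}\le C\sqrt{\frac{B_2}{B_1}}\quad(B_1<B_2<B_*),\qquad\quad \frac{\kappa_*}2\le\frac{\mathsf G(B)}B\le8\kappa_*\quad(B>B_*).$$
*One may take $C=2$ for the width path and $C=32$ for the ridge path.*

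To state the converse, call a continuous $g:[0,1]\to\mathbb R$ a **profile** of a family of curves if there are curves $\mathsf G_j$ in the family and $L_j\to\infty$ such that
$$L_j^{-1}\log\mathsf G_j(e^{L_jz})\to g(z)\quad\text{uniformly on }[0,1].$$
A profile is a scaling law whose exponent may change with the scale.

**Theorem 4.3 (Classification of scaling laws).** *For continuous $g$, the following are equivalent.*

1. *$g$ is a profile of the width paths.*
2. *$g$ is a profile of the ridge paths with $\gamma\le1$.*
3. *For some $z_*\in[0,1]$, the function $g(z)-z/2$ is nonincreasing on $[0,z_*]$, and $g(z)-z$ is constant on $[z_*,1]$.*

*In statement 1, the problems can be chosen so that $\mathsf N$ increases strictly along the whole width path.*

**Remark:** The proof is in Appendix D. Any number of descents, each by an arbitrarily large factor, can occur. An exponent strictly between $1/2$ and $1$ cannot occur, and an exponent of $1$ is never followed by a descent. The width-limited exponents $1/(\alpha+1)$ and $-2r/(1-2r)$, found for the excess risk in [17, Proposition 4.3], also lie below $1/2$.

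### 4.3 All shapes in the over-parameterized regime

**Theorem 4.4 (Every curve occurs).** *Fix $\gamma>1$, an interval $[B_0,B_1]\subset(0,\infty)$, a continuous $f:[B_0,B_1]\to(0,\infty)$ and $\eta>0$. There is a problem, with $\mu$ a single atom, whose ridge path at ratio $\gamma$ satisfies*
$$\sup_{B_0\le B\le B_1}|\mathsf G(B)-f(B)|<\eta .$$
*The error of the zero predictor can simultaneously be made arbitrarily large.*

**Remark:** The example in Appendix E is noiseless. By continuity of (1), it tolerates sufficiently small noise, and $\nu$ can be replaced by finitely many atoms. The features then consist of an isotropic block and finitely many weak directions. By Theorem 4.2, the statement is false for every $\gamma\le1$.

## 5 Conclusion and future work

Norm-based capacity guarantees a square-root law below the interpolation threshold. It guarantees no particular shape along ridge paths above the threshold.

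These are worst-case results in the proportional limit. The extremal problems have widely spread spectra and little noise, so the results do not conflict with the U-shapes observed in [17]. The constants in Theorem 4.2 are not optimized. We have not classified the curves obtained by varying the width at a fixed positive penalty.

## Appendix A. Background and proof of Proposition 3.1

The following properties are immediate from the integral formulas, and we use them without comment:

- $F$ is nondecreasing and concave, and $F/\kappa$ is decreasing. Hence $0\le s\le1$.
- $h$ and $\kappa u$ are increasing and concave, and $\kappa^2h'$ is increasing.

We also use two standard results.

**Resolvent equivalent [12, 13].** Let $\hat S$ be the sample covariance of $n$ i.i.d. $N(0,S)$ vectors of dimension $\asymp n$, with $\|S\|$ bounded. Let $P$ be deterministic and symmetric, with spectrum in a fixed compact subset of $(0,\infty)$. Let $x\in(0,1]$ solve
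$$1-x=n^{-1}\mathrm{Tr}[xS(xS+P)^{-1}].$$
Then $\mathrm{Tr}\,A[(\hat S+P)^{-1}-(xS+P)^{-1}]\to0$ in probability, for deterministic $A$ of bounded trace norm. General $P$ reduces to $P=I$ by conjugation.

**Pick representation [14, Theorem 6.2].** Suppose a function is nonnegative on $(0,\infty)$ and extends analytically to $\mathbb C\setminus(-\infty,0]$, mapping the upper half-plane into itself. Then it equals $c_0+c_1\kappa+\int\frac{\kappa}{t+\kappa}\rho(dt)$, for some $c_0,c_1\ge0$ and a positive measure $\rho$ on $(0,\infty)$. If the function is analytic at infinity, Stieltjes inversion shows that $\rho$ has bounded support.

*Proof of Proposition 3.1.* We use the standard device of differentiating a concave optimal value.

**Equivalent over $W$.** For $r>0$, define $\kappa$ by $\kappa H=\gamma r$. The resolvent equivalent for $W^\top W/p$ gives
$$V_0(r):=\min_a\{\mathcal E(a)+r\|a\|^2\}=\sigma^2+r\,\theta^\top(W^\top W/p+r)^{-1}\theta\to F(\kappa).$$
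Let $S$ be the covariance of $(z,y)$ given $W$. Its norm is bounded with probability tending to one. The same equivalent gives $n^{-1}\mathrm{Tr}[S(S+r)^{-1}]\to u(\kappa)$, since the last row and column contribute $O(1/n)$. Both limits are locally uniform in $r$, by monotonicity.

**Equivalent over the data.** Fix $\lambda>0$. For small $|t|$, let $V(\lambda,t)$ be the minimum of the ridge objective plus $t\,\mathcal E(a)$. By the Schur complement formula, $1/(V+\lambda)$ is the last diagonal entry of $(\hat S+tS+\lambda I)^{-1}$.

Apply the resolvent equivalent conditionally on $W$, with $P=tS+\lambda I$, and put $\omega=x+t$. The root $x$ is bounded away from zero, and it converges because the right side of its equation increases in $x$. Thus $V-\omega V_0(\lambda/\omega)\to0$, and in the limit
$$V(\lambda,t)\to\omega F(\kappa),\qquad \omega\kappa H=\gamma\lambda,\qquad \omega=h+t(1+u/\omega).$$

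The function $V$ is concave, and its partial derivatives at $t=0$ are $\|\hat a\|^2$ and $\mathcal E(\hat a)$. They converge to the derivatives of the limit, which is smooth because $D>0$. At $t=0$ we have $\omega=h$, and $\partial_t\omega=1/h$ at fixed $\kappa$. Implicit differentiation gives
$$\mathsf N=\frac{d(hF)}{d\lambda}=\frac{\gamma(hF)'}D,\qquad h\,\mathsf E=F-\frac{\kappa H}\gamma\,\mathsf N,\tag{3}$$
which is (1).

**The case $\lambda=0$, $\gamma<1$.** Some $t_0>0$ has $\mu((t_0,\infty))>\gamma$. Apply the smallest singular value bound for rectangular Gaussian matrices, first to $W$ and then to the whitened features. With probability tending to one, the sample covariance of $z$ is at least $cI$ for some $c>0$. Hence $\|\hat a_0-\hat a_\lambda\|\le\lambda\|\hat a_\lambda\|/c$, and we may let $\lambda\downarrow0$ after $n\to\infty$. ∎

## Appendix B. Proof of Theorem 4.1

Let $\kappa_1>\kappa_2$ correspond to $\gamma_1<\gamma_2$. Subscripts denote evaluation at these points. By (2),
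$$w_i=s_i\le1,\qquad \mathsf N_i=2u_i\mathsf E_i/\kappa_i.$$

**Part 1: The test error.** Define the positive numbers
$$T=\log\frac{\kappa_1}{\kappa_2},\qquad\alpha=\log\frac{h_1}{h_2},\qquad\beta=\log\frac{F_2/\kappa_2}{F_1/\kappa_1}.$$
Then
$$\log(\mathsf E_2/\mathsf E_1)=\alpha+\beta-T,\qquad \Delta=\alpha+\beta+\log(u_2/u_1)>\alpha+\beta.$$

If $\phi(\kappa)=\int\rho(dt)/(t+\kappa)$ with $\rho$ a positive measure on $[0,\infty)$, Cauchy–Schwarz gives
$$(\phi_1-\phi_2)^2\le(\kappa_1-\kappa_2)^2\,\phi_1'\phi_2',$$
with equality when $\rho$ is a single atom. Apply this to $u=1-h$ and divide by $h_1h_2$. Apply it also to $F/\kappa$ and divide by $F_1F_2/(\kappa_1\kappa_2)$. We obtain
$$\sinh\frac\alpha2\le\sqrt{w_1w_2}\,\sinh\frac T2,\qquad \sinh\frac\beta2\le\sqrt{(1-s_1)(1-s_2)}\,\sinh\frac T2.\tag{4}$$
Since $w_i=s_i$, the two square roots sum to at most $1$. Convexity of $\sinh$ on $[0,\infty)$ yields
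$$2\sinh\frac{\alpha+\beta}4\le\sinh\frac T2.\tag{5}$$
Hence $\alpha+\beta-T\le\Phi(\alpha+\beta)$. The function $\Phi$ is strictly increasing, because
$$\frac{d\Phi}{d\Delta}=1-\frac{\cosh(\Delta/4)}{\sqrt{1+4\sinh^2(\Delta/4)}}>0.$$
Also $\Phi(\Delta)<\Delta/2$, because $\operatorname{arsinh}(2\sinh x)>x$ for $x>0$. This proves the first bound.

**Part 2: The excess risk.** Put $f_i=F_i-\sigma^2$ and
$$Q(f,u)=\frac{(f+\sigma^2u)^2}{u(f+\sigma^2)}.$$
Then $2\mathsf R_i^2/\mathsf N_i=(\kappa_i/h_i)\,Q(f_i,u_i)$. Since $Q$ increases in $f$ and $f_2\le f_1$, it suffices to show
$$(\kappa_2/h_2)\,Q(f_2,u_2)\le(\kappa_1/h_1)\,Q(f_2,u_1).\tag{6}$$
We use a tangent-line bound: if $\phi>0$ is concave and $\kappa\phi'/\phi\le1$ at $\kappa_2$, then $\kappa_2/\phi_2\le\kappa_1/\phi_1$.

Suppose first that $\sigma^2u_2\le f_2$. Then $Q(f_2,\cdot)$ is nonincreasing on $(0,u_2]$. The tangent-line bound for $\phi=h$ gives (6).

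Otherwise, $w_2=s_2\le f_2/(f_2+\sigma^2)<u_2$. The function $\phi=h/u=1/u-1$ is concave, since $uu''\ge2(u')^2$ by Cauchy–Schwarz. It satisfies $\kappa\phi'/\phi=w/u$, so $\kappa_2u_2/h_2\le\kappa_1u_1/h_1$. As $Q(f_2,u)/u$ is nonincreasing in $u$, (6) follows.

**Part 3: Optimality.** For $c>3$, $\eta\in(0,1)$ and large $M$, take $\sigma=0$ and
$$\mu=(1-\eta)\delta_M+\eta(1-c^{-2})\delta_c+\delta_{1/M},\qquad \nu=M\delta_M+(c-c^{-1})\delta_{1/c}.$$
As $M\to\infty$, locally uniformly on $(0,\infty)$ with all derivatives,
$$h\to\eta\,\frac{\kappa+1/c}{\kappa+c},\qquad \frac F\kappa\to\frac{\kappa+c}{\kappa+1/c}.$$
For the limiting functions,
$$s=1-w,\qquad w=\frac{c-1/c}{\kappa+1/\kappa+c+1/c}.$$
The equation $s=w$ has two simple roots $\kappa=e^{\pm T/2}$, where $2\cosh(T/2)=c-3/c$. Between them $w>s$. So the larger root is a local minimum of the error and the smaller is a local maximum. Both persist for large $M$.

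In the limit, $\alpha=\beta$ and $w_i=1/2$, and (4) holds with equality. Thus (5) is an equality. Letting $\eta\to0$ gives $u_2/u_1\to1$, so $\Delta\to\alpha+\beta$. As $c$ ranges over $(3,\infty)$, both $T$ and $\alpha+\beta$ range over $(0,\infty)$. ∎

## Appendix C. Proof of Theorem 4.2

Let $B_*=\sup\{B:\kappa(B)\ge2\kappa_*\}$ and $\bar E=F/h$. On both paths, $0\le H\le h$.

### C.1 The final ascent

Suppose $\kappa_*<\kappa\le2\kappa_*$. Since $\kappa u$ increases, $\gamma\ge u\ge1/2$. Since $\kappa^2h'$ increases,
$$h(\kappa)=\int_{\kappa_*}^\kappa h'\le\kappa^2h'(\kappa)\Big(\frac1{\kappa_*}-\frac1\kappa\Big)\le q .$$
By (1),
$$\frac{\mathsf E}{\mathsf N}=\frac\kappa\gamma\cdot\frac{(1-s)H+q}{sh+q}.$$
The first factor lies in $[\kappa_*,4\kappa_*]$ and the second in $[1/2,2]$. This proves the claim for $B>B_*$.

For the other claim, let $B_1<B_2<B_*$. Write $\kappa_a=\kappa(B_1)$ and $\kappa_b=\kappa(B_2)$, so that $\kappa_a>\kappa_b\ge2\kappa_*$. By concavity, $h/(\kappa-\kappa_*)$ is nonincreasing. Therefore
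$$\frac{\bar E(\kappa_2)}{\bar E(\kappa_1)}\le\frac{h(\kappa_1)}{h(\kappa_2)}\le\frac{2\kappa_1}{\kappa_2}\qquad(\kappa_1\ge\kappa_2\ge\kappa_b).\tag{7}$$

### C.2 The width path

Here $\mathsf E=\bar E$. We may assume $r:=\mathsf E(\kappa_b)/\mathsf E(\kappa_a)>1$. Let $\kappa_1$ be the smallest point of $(\kappa_b,\kappa_a]$ with $\mathsf E(\kappa_1)=\mathsf E(\kappa_a)$. Then $\mathsf E'(\kappa_1)\le0$, so $s\le w$ there. By (2),
$$B_1\le\mathsf N(\kappa_1)\le\frac{2u(\kappa_1)\mathsf E(\kappa_1)}{\kappa_1},\qquad B_2\ge\frac{u(\kappa_b)\mathsf E(\kappa_b)}{\kappa_b}.$$
With (7), this gives $B_2/B_1\ge r\kappa_1/(2\kappa_b)\ge r^2/4$.

### C.3 The ridge path

The function $v=\kappa H$ is positive, increasing and convex. Put
$$A=F-\frac{vF'}{v'}=\frac{F\,[(1-s)H+q]}{H+q}.$$
Differentiation gives
$$A'=\frac{v\,(F'v''-F''v')}{(v')^2}\ge0,\qquad \Big(\frac Fv\Big)'=-\frac{Av'}{v^2}.$$
Since $h(H+q)\le D\le2h(H+q)$, we have
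$$\frac A{2h}\le\mathsf E\le\frac Ah\le\bar E.\tag{8}$$

If $h(\kappa_a)\le4h(\kappa_b)$, then (8) gives $\mathsf E(\kappa_b)\le8\mathsf E(\kappa_a)$, and we are done. Otherwise, choose $\kappa_b<\kappa_2<\kappa_1<\kappa_a$ with
$$h(\kappa_1)=h(\kappa_a)/2,\qquad h(\kappa_2)=2h(\kappa_b),$$
and set $r=\bar E(\kappa_2)/\bar E(\kappa_1)$.

**The error.** Since $H=h-(1-\gamma)$, we have $H(\kappa_1)\le H(\kappa_a)/2$. Hence $(F/v)(\kappa_1)\ge2(F/v)(\kappa_a)$, and
$$\frac{F(\kappa_1)}{2v(\kappa_1)}\le\int_{\kappa_1}^{\kappa_a}\frac{Av'}{v^2}\,d\kappa\le\frac{A(\kappa_a)}{v(\kappa_1)}.$$
By (8), this implies $\bar E(\kappa_1)\le8\mathsf E(\kappa_a)$. Also $\mathsf E(\kappa_b)\le F(\kappa_2)/h(\kappa_b)=2\bar E(\kappa_2)$. Thus
$$\mathsf E(\kappa_b)/\mathsf E(\kappa_a)\le16r.$$

**The norm.** Let
$$M=\frac{hF}\lambda=\gamma\,\frac{\bar E}\kappa\cdot\frac hH.$$
The second identity in (3) gives $\mathsf N\le M$, so $B_1\le\mathsf N(\kappa_1)\le M(\kappa_1)$.

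By the first identity, $hF$ is a concave function of $\lambda$ with derivative $\mathsf N$. Its value at $\kappa_b$ is at most half its value at $\kappa_2$. Comparing the derivative at $\kappa_b$ with the chord gives $B_2\ge M(\kappa_2)/2$.

Finally, $h/H=1+(1-\gamma)/H$ is nonincreasing in $\kappa$. Therefore, by (7),
$$B_2/B_1\ge r\kappa_1/(2\kappa_2)\ge r^2/4.$$
Together with the bound on the error, this gives $C=32$. ∎

## Appendix D. Proof of Theorem 4.3

**Necessity.** Clip $L_j^{-1}\log B_{*,j}$ to $[0,1]$, and pass to a subsequence converging to some $z_*$. Take logarithms in Theorem 4.2 and divide by $L_j$. In the limit, $g(z)-z/2$ is nonincreasing on $[0,z_*)$ and $g(z)-z$ is constant on $(z_*,1]$. Continuity gives statement 3.

**Sufficiency.** We construct one sequence of problems that works for both the width path and the ridge path at $\gamma=1$.

*Step 1: Reductions.* Multiplying $(\nu,\sigma^2)$ by a constant multiplies both $\mathsf E$ and $\mathsf N$ by it. Dilating all eigenvalues rescales only $\mathsf N$. So we may assume $g(0)=0$.

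Profiles are closed under uniform limits. By mollifying and subtracting a small linear function, we may assume that $z_*>0$ and that $g=g_0$ on $[0,z_*]$. Here $g_0$ is smooth on $[0,\infty)$, has bounded first and second derivatives, and satisfies $\sup dg_0/dz<1/2$.

Define $z(y)$ and $S(y)$ for $y\ge0$ by
$$z(0)=0,\qquad\frac{dz}{dy}=\frac1{1-\frac{dg_0}{dz}(z)},\qquad S=1-\frac12\frac{dz}{dy}.$$
Then $S$ is Lipschitz with some constant $C_0$, and $\delta\le S\le1-\delta$ for some $\delta\in(0,1/2]$. Moreover,
$$2\int_0^y(1-S)=z(y),\qquad\int_0^y(1-2S)=g_0(z(y)).\tag{9}$$
Implied constants below depend on $g$ but not on the large parameter $L$.

*Step 2: The problem.* Let $\xi(x)=S(x/L)$ for $x\ge0$, and $\xi(x)=0$ for $x<0$. Put $\epsilon=e^{-Lz_*/2}$ and
$$F(\kappa)=\exp\Big(-\int_0^1\frac{\xi(-\log t)}{t+\kappa}\,dt\Big),\qquad\psi=\frac\kappa F,\qquad u=\frac{1+\epsilon}{1+\psi}.$$
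Write $\kappa=e^{-\tau}$, and let $k(x)=e^x/(1+e^x)^2$ be the logistic density. Differentiation gives
$$s=(k*\xi)(\tau)\in(0,1-\delta],\qquad\kappa\psi'/\psi=1-s.$$
Also $1/2\le F(1)\le1$, and $|\int_0^\tau(k*\xi-\xi)|\le\int|x|k(x)\,dx$. So at $\tau=Ly\ge0$, (9) yields
$$-2\log\psi=Lz(y)+O(1),\qquad\log(F/\psi)=Lg_0(z(y))+O(1).\tag{10}$$

We check that $F$ and $u$ come from a problem. For $\operatorname{Im}\kappa>0$,
$$0<\arg F<\int_0^\infty\operatorname{Im}\frac{-1}{t+\kappa}\,dt=\arg\kappa.$$
Thus $F$, $\psi$ and $\psi/(1+\psi)$ preserve the upper half-plane. Both $F$ and $\psi/(1+\psi)$ are analytic at infinity, with value $1$. Both tend to $0$ as $\kappa\downarrow0$, since $\delta/2\le s\le1-\delta$ for $\kappa\le1$.

The Pick representation now gives probability measures $\nu$ and $\mu_0$ on bounded subsets of $(0,\infty)$ with
$$F=\int\frac{\kappa\,\nu(dt)}{t+\kappa},\qquad\frac\psi{1+\psi}=\int\frac{\kappa\,\mu_0(dt)}{t+\kappa}.$$
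Take $\mu=(1+\epsilon)\mu_0$ and $\sigma=0$. Then
$$h=\frac{\psi-\epsilon}{1+\psi},\qquad w=\frac{(1-s)(1+\epsilon)\psi}{(\psi-\epsilon)(1+\psi)},\qquad\psi(\kappa_*)=\epsilon.$$

*Step 3: The norm is monotone.* On the width path, (2) becomes
$$\mathsf N=\frac{1+\epsilon}{\psi(\psi-\epsilon)}+\frac s{1-s}\cdot\frac{1+\psi}{\psi^2}.$$
The first term increases strictly in $\tau$. The only jump of $\xi$ is upward, so
$$\frac{ds}{d\tau}\ge-\frac{C_0}L\int_0^\infty k(\tau-x)\,dx\ge-\frac{C_0\,s}{\delta L}.$$
The logarithmic $\tau$-derivative of the second term is therefore at least $\delta-C_0/(\delta^2L)$. This is positive for large $L$.

*Step 4: The profile.* On the ridge path at $\gamma=1$, (1) reads
$$\mathsf E=\frac Fh\cdot\frac{1-s+w}{1+2w},\qquad\mathsf N=\frac F{\kappa h}\cdot\frac{s+w}{1+2w}.$$
For $\kappa_*<\kappa\le1$ we have $\psi\le2$, $u\ge1/3$ and $w\ge\delta/3$. Hence, on both paths,
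$$\mathsf E\asymp\frac F{\psi-\epsilon},\qquad\mathsf N\asymp\frac1{\psi(\psi-\epsilon)}.$$
There are three ranges.

- If $\kappa\ge1$, then $F\asymp h\asymp1$. So $\mathsf E\asymp1$, and $\mathsf N\le\mathsf N(1)=O(1)$.
- If $\kappa\le1$ and $\psi\ge2\epsilon$, then (10) gives $\log\mathsf N=Lz(y)+O(1)$ and $\log\mathsf E=Lg_0(z(y))+O(1)$. This range ends at $z(y)=z_*+O(1/L)$.
- If $\epsilon<\psi\le2\epsilon$, then $\kappa$ varies by a factor of at most $2^{1/\delta}$. Since $\mathsf E/\mathsf N\asymp\kappa$, the difference $\log\mathsf E-\log\mathsf N$ varies by $O(1)$ while $\mathsf N$ increases to infinity.

As $g$ is Lipschitz, $\log\mathsf G(e^{Lz})=Lg(z)+O(1)$ uniformly on $[0,1]$. ∎

## Appendix E. Proof of Theorem 4.4

Extend $f$ continuously to $[0,\infty)$, constant on each side of $[B_0,B_1]$. Put $c=\gamma/(\gamma-1)$, and let $b(y)$ be the inverse function of $B\mapsto\int_0^B dx/(cf(x))$. Then $P(y)=f(b(y))$ is bounded and uniformly continuous, and
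$$b(y)=c\int_0^yP .$$

For large $L$, take $\sigma=0$ and
$$\mu=\delta_{2L},\qquad\nu(dt)=\sqrt L\,\delta_{2L}(dt)+\frac1L\,P\Big(\frac{-\log t}L\Big)\mathbf 1_{(0,1]}(t)\,dt.$$
The zero predictor has error at least $\sqrt L$.

Choose $0<y_0<y_1$ with $b(y_0)=B_0/2$ and $b(y_1)=2B_1$, and set $\kappa=e^{-Ly}$. All limits below are as $L\to\infty$, uniformly for $y\in[y_0,y_1]$.

Substituting $t=e^{-Lx}$, with $k$ the logistic density, gives
$$\frac F\kappa=\int_0^\infty\frac{P(x)\,dx}{1+e^{L(x-y)}}+O(L^{-1/2})\ \to\ \frac{b(y)}c,$$
$$L\Big(\frac F\kappa-F'\Big)=\int_0^\infty P(x)\,Lk(L(x-y))\,dx+O(L^{-1/2})\ \to\ P(y).$$
In particular, $F'\to b(y)/c$ and $F\to0$.

For the spectrum, $h=\kappa/(2L+\kappa)$. Therefore
$$\frac{Lh}\kappa\to\frac12,\qquad\frac{Lq}\kappa\to\frac12,\qquad H\to\gamma-1,\qquad\frac{LD}\kappa\to\gamma-1.$$
Inserting these limits in (1), we obtain
$$\mathsf E=\frac{(F-\kappa F')H+Fq}D\to P(y)=f(b(y)),\qquad\mathsf N=\frac{\gamma\,(F'h+Fq/\kappa)}D\to b(y).$$

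For large $L$, this part of the ridge path covers every squared norm in $[B_0,B_1]$. Since $\mathsf N$ is strictly monotone and $f$ is uniformly continuous, $\mathsf G\to f$ uniformly on $[B_0,B_1]$. ∎
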